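\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\ON}{\mathsf{O}(N)}
\newcommand{\Sym}{\operatorname{Sym}(N)}
\newcommand{\Skew}{\operatorname{Skew}(N)}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tp}{\intercal}
\newcommand{\xx}{{\bm x}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Stable Recovery\\ of Matrix Gauge Classes}
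\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H(\xx)$ be a $C^1$ family of real symmetric matrices on a connected open
set, with simple spectrum and connected interaction graph at every point. Zhou,
Chen, Hsu and Ortner showed that the eigenvalues and certain loop products of
the derivative couplings determine $H$ up to one constant orthogonal
conjugation. For an extended list of loop products they also obtained Lipschitz
stability on compact sets of finite intrinsic diameter, provided the couplings
on the chosen spanning trees are bounded away from zero. We give a short common
proof of both theorems, under the same hypotheses. An explicit formula inverts
the loop products at a single point, and the connectedness of the unit interval
keeps the eigenvector signs consistent along a path. No local gauges have to be
glued.
\end{abstract}

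\section{Introduction}
\label{sec:intro}

A Hamiltonian that depends on a configuration $\xx\in\R^M$ is represented, in a
fixed basis, by a family of symmetric $N\times N$ matrices $H(\xx)$. Another
basis produces the family $Q_0^\tp H(\xx)Q_0$, with $Q_0$ orthogonal and
independent of $\xx$. To compare a fitted model with data computed in a
different basis, one needs quantities that do not see $Q_0$ and that determine
everything else.

Eigenvalues are not enough, because they also fail to see conjugations that vary
with $\xx$. Traces of products $H(\xx_1)\cdots H(\xx_k)$ are enough
\citep{procesi}, but involve several configurations at once. \citet{zchO} found
a pointwise solution. They supplement the eigenvalues with products of
derivative couplings around loops of an interaction graph. For $C^1$ families
with simple spectrum and connected interaction graph they prove that these data
are \emph{complete} (their Theorem~2.1). They also prove that an extended list of
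products is \emph{Lipschitz stable} on compact sets of finite intrinsic diameter,
given a uniform lower bound on the couplings along the chosen spanning trees
(their Theorem~3.1).

The main difficulty is that each eigenvector has an arbitrary sign, and that the
spanning tree used to fix these signs may change discontinuously with $\xx$. The
original proofs, which are the only ones we know of, freeze the tree on small
balls, build a gauge on each ball, and compare the gauges on overlaps. This is
done once for completeness, in six steps, and again for stability, in six lemmas.

We prove both theorems at full strength from two observations. First, at a single
point the couplings are an explicit smooth function of the loop products, once
the signs are normalized. This gives a pointwise estimate whose conclusion no
longer mentions the tree. Second, along a path, the times at which a given choice
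of signs fits the two families to within $\eps$ form a closed set. These finitely
many sets cover $[0,1]$. They are disjoint, up to the overall sign, if the
couplings larger than $\eps$ form a connected graph. Hence a choice that fits at
the start of the path fits throughout. Completeness is the case $\eps=0$, and
stability is the case where $\eps$ is proportional to the error in the data.

The invariants and the two theorems are due to \citet{zchO}. Normalizing signs
along a tree \citep{engel} and comparing two frames by differentiating their
quotient \citep{griffiths} are classical. Our contribution is the shorter
argument. Beyond calculus, it uses only the local existence of $C^1$ eigenvectors
for simple eigenvalues.

\medskip\noindent
{\bf Outline.}
Section~\ref{sec:setting} defines the invariants, proves the two lemmas, and
deduces completeness. Section~\ref{sec:stability} deduces stability and records
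two refinements. Section~\ref{sec:conclusion} concludes, and
Appendix~\ref{app:related} identifies the origin of each ingredient.

\medskip\noindent
{\bf Notation.}
The set $\X\subset\R^M$ is open and connected, and $N\ge2$ (for $N=1$ the
eigenvalue is the matrix). The real symmetric, skew-symmetric and orthogonal
$N\times N$ matrices are denoted by $\Sym$, $\Skew$ and $\ON$, and
$\Sigma\subset\ON$ is the group of sign matrices
$S=\diag(\sigma_1,\dots,\sigma_N)$, $\sigma_n=\pm1$. The diagonal matrix
$\Lambda(\xx;H)$ lists the eigenvalues $\lambda_1\le\dots\le\lambda_N$ of
$H(\xx)$, and $H$ is \emph{non-degenerate} at $\xx$ if they are distinct. We use
$\|\cdot\|_F$ for the Frobenius norm and $|\cdot|_\infty$ for the largest modulus
of an entry of a vector or of a tuple of matrices. A pair $f=\{m,n\}$ of distinct
indices is always written with $m<n$. For $a=(a^1,\dots,a^M)\in\Skew^M$ we set
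$a^\mu_f:=a^\mu_{mn}$ and $SaS:=(Sa^1S,\dots,Sa^MS)$. Trees are identified with
their edge sets.

\section{Problem Setting and Main Result}
\label{sec:setting}

\subsection{Gauge equivalence and derivative coupling}
\label{sec:coupling}

\begin{definition}[Gauge equivalence]
For $H_1,H_2\in C^1(\X,\Sym)$ we write $H_1\sim H_2$ if a single $Q_0\in\ON$
satisfies $H_2(\xx)=Q_0^\tp H_1(\xx)Q_0$ at all $\xx\in\X$.
\end{definition}

Let $H\in C^1(\X,\Sym)$ be non-degenerate at $\xx$. An \emph{eigenframe} at $\xx$
is a matrix $u=(u_1,\dots,u_N)\in\ON$ with $u^\tp H(\xx)u=\Lambda(\xx;H)$. The
\emph{derivative coupling} in this frame is the tuple $a\in\Skew^M$ with entries
\begin{equation}
\label{eq:coupling}
  a^\mu_{mn}
  =\frac{\langle u_m,\partial_{x_\mu}H(\xx)\,u_n\rangle}{\lambda_n-\lambda_m},
  \qquad m\ne n .
\end{equation}
It depends continuously on $(\xx,u)$. The eigenframes at $\xx$ are exactly the
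matrices $uS$ with $S\in\Sigma$, and the coupling in the frame $uS$ is $SaS$. We
write $\A(\xx;H)$ for any one of these couplings.

Near a point where $H$ is non-degenerate, $u$ can be chosen as a $C^1$ function
of $\xx$. This follows from the implicit function theorem; see also \citet{kato}.
Differentiating $Hu_n=\lambda_nu_n$ and $u^\tp u=I$ then gives
$\partial_{x_\mu}u=ua^\mu$.

Eigenframes can therefore be \emph{continued} along any Lipschitz path
$\gamma:[0,1]\to\X$ on which $H$ is non-degenerate. Cut $[0,1]$ into finitely many
intervals, each mapped into the domain of a $C^1$ eigenframe, and multiply these
frames in turn by constant sign matrices so that they match at the cuts. Starting
from any eigenframe at $\gamma(0)$, we obtain a Lipschitz curve $u(t)$ of
eigenframes at $\gamma(t)$. Its coupling $a(t)$ is continuous, and
\begin{equation}
\label{eq:continuation}
  \dot u=u\sum_{\mu=1}^M\dot\gamma_\mu\,a^\mu
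  \qquad\text{for almost every } t .
\end{equation}

\subsection{Interaction graphs and loop products}
\label{sec:loops}

For $a\in\Skew^M$ and $\eps\ge0$, let $G_\eps(a)$ be the graph on $\{1,\dots,N\}$
whose edges are the pairs $f$ with $\max_\mu|a^\mu_f|>\eps$. It is unchanged by
$a\mapsto SaS$. The \emph{interaction graph} of $H$ at $\xx$ is $G_0(\A(\xx;H))$.

Let $T$ be a spanning tree on $\{1,\dots,N\}$. Whenever a pair $e$ carries a
label $\ell_e\in\{1,\dots,M\}$ we abbreviate $a_e:=a_e^{\ell_e}$. Suppose that
every edge of $T$ is labelled, and let $T[f]$ be the path in $T$ between the two
ends of a pair $f$. We collect in a vector $w(a)$ the loop products
\begin{equation}
\label{eq:w}
  w^\mu_f(a):=a^\mu_f\prod_{e\in T[f]}a_e ,
  \qquad f\text{ any pair},\quad \mu=1,\dots,M .
\end{equation}
For $f\notin T$ this is the product around the fundamental cycle of $f$. For
$f\in T$ we have $T[f]=\{f\}$, and it is the 2-loop $a^\mu_fa_f$. The map
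$a\mapsto SaS$ multiplies $a^\mu_{mn}$ by $\sigma_m\sigma_n$. By telescoping, it
multiplies the product over the tree path from $m$ to $n$ by the same sign. Thus
$w(SaS)=w(a)$.

Now fix a non-degenerate reference family $H_1$ whose interaction graph is
connected at every $\xx\in\X$, and let $E=E(\xx)$ be the edge set of that graph.
An \emph{admissible choice} $(T,\ell)$ consists, at each $\xx$, of a spanning tree
$T\subset E$ and labels $\ell_e$, $e\in E$, with $\A^{\ell_e}_e(\xx;H_1)\ne0$. It
may depend on $\xx$ in an arbitrary way.

\begin{definition}[The invariants of \citealp{zchO}]
\label{def:invariant}
Let $H\in C^1(\X,\Sym)$ be non-degenerate at $\xx$, let $a=\A(\xx;H)$, and take
$E,T,\ell$ from the reference family at $\xx$. The vector $\PP_{T,\ell}(\xx;H)$
consists of
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the eigenvalues of $H(\xx)$;
\item the pure 2-loops $(a^\mu_f)^2$, for all pairs $f$ and all $\mu$;
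\item the mixed 2-loops $a^\mu_fa_f$, for $f\in E$ and $\mu\neq\ell_f$;
\item the cycle products $w^{\ell_f}_f(a)$, for $f\in E\setminus T$.
\end{enumerate}
The \emph{extended} vector $\PP^+_{T,\ell}(\xx;H)$ has, in place of (d), the
products $w^\mu_f(a)$ for all pairs $f\notin T$ and all $\mu$.
\end{definition}

Both vectors are independent of the eigenframe and have $\mathcal O(MN^2)$
components. They are the invariants of Sections~2.5 and~3.4 of \citet{zchO},
where one symbol serves for both. There the factors of a cycle product are
oriented along the cycle. This changes the product by a sign that does not depend
on $H$, which affects none of the statements below.

\subsection{Inversion at a single point}

\begin{lemma}[Pointwise inversion]
\label{lem:point}
For $\kappa,B>0$ there is a constant $c=c(\kappa,B,N,M)>0$ with the following
property. Let $T$ be any labelled spanning tree, and let $a,b\in\Skew^M$ satisfy
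$|a|_\infty\le B$, $\min_{e\in T}|a_e|\ge\kappa$ and
$|w(b)-w(a)|_\infty\le\kappa^2/2$. Then
\begin{equation*}
  \min_{S\in\Sigma}|b-SaS|_\infty\le c\,|w(b)-w(a)|_\infty .
\end{equation*}
\end{lemma}

\begin{proof}
For $e\in T$ we have $w_e^{\ell_e}(a)=a_e^2$, and likewise for $b$. Hence
$b_e^2\ge\kappa^2/2$. Neither side of the claim changes if $a$ and $b$ are
conjugated, independently, by sign matrices. Choosing the signs one vertex at a
time, outward from a root of $T$, we may therefore assume that $a_e>0$ and $b_e>0$
for all $e\in T$. Then \eqref{eq:w} can be solved: $a=F(w(a))$ and $b=F(w(b))$,
where
\begin{equation}
\label{eq:inverse}
  F(z)^\mu_f:=z^\mu_f\prod_{e\in T[f]}\bigl(z_e^{\ell_e}\bigr)^{-1/2}.
\end{equation}
Each product in \eqref{eq:w} has at most $N$ factors, so $w(a)$ and $w(b)$ both
lie in the compact box
\begin{equation*}
  \bigl\{z:\ |z|_\infty\le(1+B)^N+\kappa^2/2,\quad
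  z_e^{\ell_e}\ge\kappa^2/2\ \text{ for } e\in T\bigr\}.
\end{equation*}
The map $F$ is smooth near this box and hence Lipschitz on it. Take for $c$ a
Lipschitz constant that serves for each of the finitely many labelled trees.
\end{proof}

\subsection{Propagation along a path}

No tree appears in the next lemma, which is why the dependence of $(T,\ell)$ on
$\xx$ will not matter. Its hypotheses do not depend on the choice of eigenframes.

\begin{lemma}[Propagation]
\label{lem:path}
Let $H_1,H_2\in C^1(\X,\Sym)$ be non-degenerate on a set $Y\subset\X$, and let
$\eps\ge0$. Suppose that at every $\xx\in Y$ the couplings $a=\A(\xx;H_1)$ and
$b=\A(\xx;H_2)$ satisfy
\begin{equation*}
  \textup{(i)}\ \ \min_{S\in\Sigma}|b-SaS|_\infty\le\eps,
  \qquad\qquad
  \textup{(ii)}\ \ G_\eps(a)\text{ is connected}.
\end{equation*}
Then for each $\xx_0\in Y$ there is $Q_0\in\ON$ such that
\begin{equation}
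\label{eq:path}
  \|H_2(\xx)-Q_0^\tp H_1(\xx)Q_0\|_F
  \le\|\Lambda(\xx;H_2)-\Lambda(\xx;H_1)\|_F
     +2N\sqrt M\,L\,\eps\,\|H_1(\xx)\|_F
\end{equation}
for every $L<\infty$ and every $\xx$ joined to $\xx_0$ by a path in $Y$ of length
at most $L$.
\end{lemma}

\begin{proof}
By (i), there are eigenframes $u^0$ of $H_1$ and $v^0$ of $H_2$ at $\xx_0$ whose
couplings differ by at most $\eps$ in $|\cdot|_\infty$. Set $Q_0:=u^0(v^0)^\tp$.
Given a path $\gamma:[0,1]\to Y$ from $\xx_0$ to $\xx$, parameterized with
constant speed at most $L$, continue $u^0$ and $v^0$ to eigenframes $u(t)$ and
$v(t)$. Let $a(t)$ and $b(t)$ be their couplings.

{\it Step 1: The signs never change.}
For $S\in\Sigma$ consider the closed set
\begin{equation*}
  J_S:=\{t\in[0,1]:\ |b(t)-Sa(t)S|_\infty\le\eps\}.
\end{equation*}
By (i), these sets cover $[0,1]$, and clearly $J_{-I}=J_I\ni0$. Let $S\ne\pm I$
and $t\in[0,1]$. By (ii), some edge of $G_\eps(a(t))$ joins two vertices at which
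$S$ has opposite signs. Therefore $|a(t)-Sa(t)S|_\infty>2\eps$, and $t$ cannot lie
in both $J_I$ and $J_S$. So $[0,1]$ is the disjoint union of the closed sets $J_I$
and $\bigcup_{S\ne\pm I}J_S$. Since $[0,1]$ is connected, $J_I=[0,1]$. That is,
$|b(t)-a(t)|_\infty\le\eps$ for all $t$.

{\it Step 2: Integration.}
The curve $Q(t):=u(t)v(t)^\tp$ is Lipschitz and starts at $Q_0$. By
\eqref{eq:continuation} and the skew-symmetry of $b^\mu$,
\begin{equation*}
  \dot Q=\sum_{\mu=1}^M\dot\gamma_\mu\,u\,(a^\mu-b^\mu)\,v^\tp
  \qquad\text{for almost every } t .
\end{equation*}
Here $\sum_\mu|\dot\gamma_\mu|\le\sqrt M L$ and $\|a^\mu-b^\mu\|_F\le N\eps$, so
$Q_1:=Q(1)$ satisfies $\|Q_1-Q_0\|_F\le N\sqrt M L\eps$. At the endpoint $\xx$,
\begin{equation*}
  H_2-Q_0^\tp H_1Q_0
  =\bigl(H_2-Q_1^\tp H_1Q_1\bigr)+(Q_1-Q_0)^\tp H_1Q_1+Q_0^\tp H_1(Q_1-Q_0).
\end{equation*}
The first term on the right equals
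$v(1)\bigl(\Lambda(\xx;H_2)-\Lambda(\xx;H_1)\bigr)v(1)^\tp$, and each of the other
two has norm at most $\|H_1(\xx)\|_F\|Q_1-Q_0\|_F$. This proves \eqref{eq:path}.
\end{proof}

The matrix $Q_0$ was fixed before the path was chosen. We never compare the
frames obtained along different paths, so $Y$ need not be simply connected.

\subsection{Completeness of the invariant}

\begin{theorem}[Completeness; \citealp{zchO}, Theorem~2.1]
\label{thm:complete}
Let $H_1,H_2\in C^1(\X,\Sym)$ be non-degenerate on $\X$. Assume that the
interaction graph of $H_1$ is connected at every point, and let $(T,\ell)$ be any
admissible choice for $H_1$. Then
\begin{equation*}
  H_1\sim H_2
  \quad\Longleftrightarrow\quad
  \PP_{T,\ell}(\xx;H_1)=\PP_{T,\ell}(\xx;H_2)\quad\text{for all }\xx\in\X .
\end{equation*}
\end{theorem}

\begin{proof}
If $H_2=Q_0^\tp H_1Q_0$ and $u$ is an eigenframe of $H_1$, then $Q_0^\tp u$ is an
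eigenframe of $H_2$ with the same eigenvalues and, by \eqref{eq:coupling}, the
same coupling. So the invariants agree.

Conversely, assume that they agree. Fix $\xx$ and put $a=\A(\xx;H_1)$,
$b=\A(\xx;H_2)$. We check that $w(a)=w(b)$. If $f\notin E$, then $a^\mu_f=0$, so
$b^\mu_f=0$ by (b), and $w_f^\mu$ vanishes for both. If $f\in E$, then
$b_f^2=a_f^2\ne0$, and the identity
\begin{equation*}
  w^\mu_f(a)=w^{\ell_f}_f(a)\cdot\frac{a^\mu_fa_f}{a_f^2}
\end{equation*}
holds for $b$ as well as for $a$. The three quantities on its right are all among
(b)--(d), so again $w^\mu_f(a)=w^\mu_f(b)$.

Lemma~\ref{lem:point}, with $\kappa=\min_{e\in T}|a_e|$ and $B=|a|_\infty$, now
gives $b=SaS$ for some $S\in\Sigma$. Hence Lemma~\ref{lem:path} applies with
$Y=\X$ and $\eps=0$. Every point of $\X$ is joined to $\xx_0$ by a polygonal path,
and the right side of \eqref{eq:path} is zero. Thus $H_1\sim H_2$.
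\end{proof}

\section{Stability and Refinements}
\label{sec:stability}

\subsection{Lipschitz stability on compact subsets}

Let $H_1$ and $(T,\ell)$ be as in Theorem~\ref{thm:complete}. Let $K\subset\X$ be
a nonempty compact set in which any two points are joined by a path of length at
most $L_K<\infty$. By continuity and compactness,
\begin{equation*}
  g_K:=\min_{\xx\in K}\min_{n<N}\,(\lambda_{n+1}-\lambda_n)(\xx;H_1)>0,
  \qquad
  B_K:=\max_{\xx\in K}\|H_1(\xx)\|_F+\max_{\xx\in K}|\A(\xx;H_1)|_\infty<\infty .
\end{equation*}
Other matrix norms would change $B_K$ only by a factor bounded in terms of $N$.
As in \citet{zchO}, we assume that for some $\kappa_K>0$
\begin{equation}
\label{eq:kappa}
  \bigl|\A^{\ell_e(\xx)}_e(\xx;H_1)\bigr|\ge\kappa_K
  \qquad\text{for all }\xx\in K,\ e\in T(\xx),
\end{equation}
and we compare the two quantities
\begin{align*}
  \dist_K(H_1,H_2)
   &:=\inf_{Q_0\in\ON}\ \sup_{\xx\in K}\|H_2(\xx)-Q_0^\tp H_1(\xx)Q_0\|_F,\\
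  \Delta_K(H_1,H_2)
   &:=\sup_{\xx\in K}
      \bigl|\PP^+_{T,\ell}(\xx;H_2)-\PP^+_{T,\ell}(\xx;H_1)\bigr|_\infty .
\end{align*}
The eigenvalue part of $\Delta_K$ makes sense for every $H_2$. If it is at most
$g_K/4$, then the eigenvalue gaps of $H_2$ on $K$ are at least $g_K/2$, and the
remaining components are defined too.

\begin{theorem}[Stability; \citealp{zchO}, Theorem~3.1]
\label{thm:stable}
Let $H_1$, $(T,\ell)$ and $K$ be as above, and assume \eqref{eq:kappa}. There are
$C,\delta_0>0$, depending only on $g_K,B_K,\kappa_K,L_K,N,M$, such that every
$H_2\in C^1(\X,\Sym)$ with $\Delta_K(H_1,H_2)\le\delta_0$ satisfies
\begin{equation}
\label{eq:stable}
  \dist_K(H_1,H_2)\le C\,\Delta_K(H_1,H_2).
\end{equation}
\end{theorem}

\begin{proof}
Let $c=c(\kappa_K,B_K,N,M)$ be the constant of Lemma~\ref{lem:point}, and set
\begin{equation*}
  \delta_1:=\min\Bigl\{\frac{\kappa_K^2}{2},\frac{\kappa_K}{2c}\Bigr\},
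  \qquad
  \delta_0:=\min\Bigl\{\frac{g_K}{4},\delta_1\Bigr\},
  \qquad
  C:=\sqrt N+2N\sqrt M\,c\,L_KB_K .
\end{equation*}
Suppose that $\delta:=\Delta_K(H_1,H_2)\le\delta_0$. Then $H_2$ is non-degenerate
on $K$. Fix $\xx\in K$ and put $a=\A(\xx;H_1)$, $b=\A(\xx;H_2)$. Every $w^\mu_f$ is
a component of $\PP^+_{T,\ell}$: a pure or mixed 2-loop if $f\in T$, and a cycle
product otherwise. Hence $|w(b)-w(a)|_\infty\le\delta$, and Lemma~\ref{lem:point}
gives hypothesis (i) of Lemma~\ref{lem:path} with $\eps=c\delta$. Since
$\eps<\kappa_K$, the graph $G_\eps(a)$ contains the tree $T(\xx)$, which gives
hypothesis (ii). Apply Lemma~\ref{lem:path} with $Y=K$ and $L=L_K$. The right side
of \eqref{eq:path} is at most $\sqrt N\delta+2N\sqrt M L_K\,c\delta\,B_K=C\delta$.
\end{proof}

\subsection{The hypotheses revisited}

\begin{remark}[Only the eigenvalues and $w$ are used]
The proof of Theorem~\ref{thm:stable} is unchanged if $\PP^+_{T,\ell}$ is replaced
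by its subvector $(\lambda_1,\dots,\lambda_N,w)$. This has $N+M\binom N2$
components, one for each eigenvalue and one for each independent entry of the
coupling.
\end{remark}

\begin{remark}[The threshold]
If $H_2$ is known to be non-degenerate on $K$, then \eqref{eq:stable} holds with
no smallness assumption, for a constant depending only on $B_K,\kappa_K,L_K,N,M$.
For $\delta\le\delta_1$ the proof above applies. For $\delta>\delta_1$, the
triangle inequality and $\|H_i(\xx)\|_F=\|\Lambda(\xx;H_i)\|_F$ give
$\dist_K(H_1,H_2)\le2B_K+\sqrt N\delta\le(2B_K/\delta_1+\sqrt N)\,\delta$.
\end{remark}

Connectivity of the interaction graph cannot be dropped
\citep[Section~3.2]{zchO}. The following variant of their counterexample shows
where it enters Lemma~\ref{lem:path}.

\begin{example}[A change of sign at a disconnected graph]
Let $\X=(-1,1)$ and $H_i(x)=R(\theta_i(x))\diag(0,1)R(\theta_i(x))^\tp$, where
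$R(\theta)$ is the rotation by $\theta$, $\theta_1(x)=x^2$ and $\theta_2(x)=x|x|$.
In the frames $R(\theta_i)$ the couplings are $a_{21}=2x$ and $b_{21}=2|x|$, so
(i) holds with $\eps=0$, and (ii) fails only at $x=0$. The choice $S=I$ fits for
$x\ge0$ and the choice $S=\diag(1,-1)$ fits for $x\le0$. These two closed sets
meet at the origin. The families are not equivalent. Indeed, evaluation at $x=0$
forces $Q_0\in\Sigma$, whereas the off-diagonal entries of $H_1$ and $H_2$ are
nonzero for $x\neq0$, equal for $x>0$ and opposite for $x<0$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The completeness and stability theorems of \citet{zchO} are two cases of the
single estimate \eqref{eq:path}. The loop products enter only through the
inversion formula \eqref{eq:inverse} at one point, and the passage from points to
the whole domain rests on the connectedness of an interval.

The argument has the same scope as the original one. It needs simple eigenvalues,
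and Step~1 of Lemma~\ref{lem:path} needs the group $\Sigma$ to be finite. It
therefore does not cover complex Hermitian families, whose eigenvectors carry
continuous phases. We have also made no attempt to optimize the dependence of the
constant $c$ on $N$.

\appendix

\section{Relation with existing work}
\label{app:related}

\subsection{The original proofs}

We use no result of \citet{zchO} as an input, but several of their computations
reappear. The identity for $\dot Q$ is the inexact form of their equation~(2.3).
That a nontrivial sign matrix must reverse some large coupling is the key point
of their Lemma~B.4, where it serves to compare gauges on overlapping balls. The
integration and the triangle inequality in Step~2 of Lemma~\ref{lem:path}
correspond to their Lemmas~B.5 and~B.6, and the threshold $g_K/4$ is that of their
Lemma~B.1.

The simplification lies in the remaining parts. Formula \eqref{eq:inverse}
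replaces both the cycle-space argument in their completeness proof and the
separate estimates for active, mixed and non-tree entries in their Lemma~B.3.
Because it is applied at one point at a time, the tree never has to be frozen on a
neighbourhood (their Lemma~B.2). Step~1 of Lemma~\ref{lem:path} replaces the
construction of local gauges, their comparison on overlaps and their gluing, in
both of the original proofs.

\subsection{Spanning trees and cycle products}

Removing vertex signs along a spanning tree, so that only cycle products remain,
is an old device. It underlies the theory of balance in signed graphs
\citep{harary} and the canonical form for diagonal similarity of \citet{engel}. It
is also used for magnetic operators on graphs \citep{korotyaev} and to reconstruct
Gram matrices from cyclic products of inner products \citep{chien,oszmaniec}.
Formula \eqref{eq:inverse} is this normal form for a tuple of real skew-symmetric
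matrices, and Lemma~\ref{lem:point} just records that it is smooth.

\subsection{Moving frames}

Two maps from a connected manifold into a Lie group that have the same logarithmic
derivative differ by a constant factor. This is Cartan's uniqueness principle; see
\citet{griffiths}. Step~2 of Lemma~\ref{lem:path} is its usual proof for $\ON$,
with an error term. Step~1 is modelled on the standard proof that path lifts to a
covering space are unique, with the sheets thickened by $\eps$.

\begin{thebibliography}{9}

\bibitem[Chien and Waldron(2013)]{chien}
Chien T-Y, Waldron S (2013) A characterisation of projective unitary equivalence
of finite frames. arXiv:1312.5393

\bibitem[Engel and Schneider(1982)]{engel}
Engel GM, Schneider H (1982) Algorithms for testing the diagonal similarity of
matrices and related problems. SIAM J Algebraic Discrete Methods 3(4):429--438

\bibitem[Griffiths(1974)]{griffiths}
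Griffiths P (1974) On Cartan's method of Lie groups and moving frames as applied
to uniqueness and existence questions in differential geometry. Duke Math J
41:775--814

\bibitem[Harary(1953)]{harary}
Harary F (1953) On the notion of balance of a signed graph. Michigan Math J
2:143--146

\bibitem[Kato(1995)]{kato}
Kato T (1995) Perturbation Theory for Linear Operators. Springer, Berlin

\bibitem[Korotyaev and Saburova(2017)]{korotyaev}
Korotyaev E, Saburova N (2017) Magnetic Schr\"odinger operators on periodic
discrete graphs. J Funct Anal 272:1625--1660

\bibitem[Oszmaniec et~al.(2021)]{oszmaniec}
Oszmaniec M, Brod DJ, Galv\~ao EF (2021) Measuring relational information between
quantum states, and applications. arXiv:2109.10006

\bibitem[Procesi(1976)]{procesi}
Procesi C (1976) The invariant theory of $n\times n$ matrices. Adv Math
19:306--381

\bibitem[Zhou et~al.(2026)]{zchO}
Zhou D, Chen H, Hsu B, Ortner C (2026) Stable recovery of matrix gauge classes
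from pointwise invariants. arXiv:2607.29021

\end{thebibliography}

\end{document}
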